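# The Cost of Small Light Sources in Black-Box Rendering: Minimax Rates and the Limits of Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of a renderer must depend on the radius $\varepsilon$ of a light source when the renderer can only evaluate the contributions of paths that it chooses. Contributing paths are assumed to lie within $O(\varepsilon)$ of an unknown $C^s$ manifold of dimension $m\ge2$ and codimension two, with $s>1$. Their contributions are bounded but otherwise arbitrary.

Over all adaptive randomized algorithms with $N$ evaluations, the least worst-case mean squared error is $\Theta(1/N+(1+\varepsilon^2N)^{-\beta})$. Here $\beta=2$ if $4s>m$ and $\beta=m/(m-2s)$ if $4s<m$. A logarithmic gap remains at $4s=m$. If the manifold is connected and unoccluded, and one contributing path is supplied, the error is $\Theta(1/N+(1+\varepsilon^{1/s}N)^{-m/(m-1)})$.

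We also analyze Metropolis Light Transport with memoryless, reversible black-box mutations. With occlusion, or with one evaluation per mutation, its worst-case variance is no better in order than that of path tracing. In unoccluded scenes the best mutation gives order $\varepsilon^{-1/s}/N$. Mutations that use the scene geometry are outside the model.

## 1 Introduction

Ashikhmin, Premože, Shirley and Smits [3] studied the variance of the Metropolis Light Transport (MLT) algorithm of Veach and Guibas [15] and drew a practical conclusion. When a light behind glass shrinks, path tracing becomes arbitrarily noisy. MLT should not, provided that the correlation between its samples stays under control. They supported this proviso with a mutation designed for caustics, and called for mutations that handle adversarial cases.

Two questions remain. How much robustness to small lights can be obtained just by trying paths and observing what they contribute? And is Metropolis sampling the right way to obtain it?

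We answer both in a model where the contributing paths cluster around an unknown smooth manifold of dimension $m$ and smoothness $s$. The table gives the order of the number of evaluations needed for worst-case mean squared error $1/n$, with $n$ large, for an area light of radius $\varepsilon$. We prove both an upper and a lower bound for every entry.

| Black-box method | Occlusion allowed | Connected and unoccluded, seed given |
|---|---|---|
| Best nonadaptive method | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| MLT, one evaluation per mutation | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| MLT, best mutation | $n\varepsilon^{-2}$ | $n\varepsilon^{-1/s}$ |
| Best of all algorithms | $n+n^{\max\{1/2,\,1-2s/m\}}\varepsilon^{-2}$ | $n+n^{1-1/m}\varepsilon^{-1/s}$ |

The lower left entry assumes $4s\ne m$. The MLT rows refer to the histogram of a memoryless reversible chain in equilibrium, in scenes whose average luminance is bounded below.

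Section 2 describes the model and earlier work. Section 3 treats the simple nonadaptive case and introduces two lemmas. Sections 4 and 5 treat all algorithms, with and without occlusion, and Section 6 treats MLT. We close with the consequences and the limits of the analysis.

## 2 Comparison between black-box and geometric sampling

A path tracer turns $d$ random numbers into a path and its contribution $f$. Kelemen et al. [11] run the Metropolis algorithm directly on these numbers and treat $f$ as a black box. Other methods in this space learn a sampling density [18], use derivatives [12], or restart the chain [9]. Geometric mutations have more information. The caustic perturbation [15] traces from the light, and manifold exploration [10] corrects a path according to how far it missed.

Mathé and Novak [13] showed that simple Monte Carlo is essentially optimal for densities with a bounded ratio of values, while Metropolis sampling can beat it for log-concave densities. Neither class describes a thin curved set of paths. Beskos et al. [5] analyzed random walk Metropolis on ridges of width $\varepsilon$ and found the time scale $\varepsilon^{-2}$, which reappears in Theorem 3(a). Webber et al. [17] found the optimal variance within a family of splitting methods. We know of no earlier rates for the present problem that hold against all algorithms.

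Fix integers $m,c\ge2$ and reals $s>1$, $\kappa\ge2$, $\Lambda>0$ and $0<r_0\le1/8$. Paths are points of the unit torus $\mathbb T^d$, where $d=m+c$. Reaching the light imposes $c$ constraints, and $c=2$ for a small area light. Put

$$p=\varepsilon^c,\qquad h=\varepsilon^{1/s},\qquad k=\lceil s\rceil .$$

The class $C^s$ consists of functions with $k-1$ bounded derivatives, the last being Hölder continuous with exponent $s-k+1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters. Throughout, $\varepsilon$ is below a small constant.

**Definition 1** *A* sheet *is a compact $m$-dimensional submanifold $M\subset\mathbb T^d$ without boundary which, in the ball of radius $r_0$ about each of its points, is a graph over the tangent plane with $C^s$ norm at most $\Lambda$. Its* tube *is the set of points within $\kappa\varepsilon$ of it.*

**Definition 2** *A* scene *is a measurable $f:\mathbb T^d\to[0,1]$ that vanishes outside the tube of some sheet $M$. A point is* lit *if $f>0$ there. The scene is* unoccluded *if $M$ is connected and $f\ge1/2$ within $\varepsilon$ of $M$.*

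The luminance of a set $A$ of paths, such as a pixel, is $L(A)=p^{-1}\int_Af$. The factor $p^{-1}$ keeps the power of the light fixed. Write $\overline L=L(\mathbb T^d)$.

**Definition 3** *An* algorithm *knows $\varepsilon$ and the fixed parameters. It receives one lit point, the* seed*, and queries $f$ at up to $N$ points chosen adaptively and at random. We write $e_{\rm occ}(N)$ for the infimum over algorithms of the worst mean squared error in estimating $\overline L$, over all scenes and seeds. We write $e_{\rm un}(N)$ when only unoccluded scenes are allowed.*

Our algorithms use only values of $f$. The lower bounds in Theorems 1 and 2 also hold if a query returns anything determined by $f$ in an arbitrarily small neighborhood of the point, such as its derivatives.

We use three standard consequences of the implicit function theorem.

* **(G1)** In a ball of radius $\gtrsim1$ about any of its points, a sheet is a graph with $C^s$ norm $\lesssim1$ over any $m$-plane onto which its tangent plane projects with determinant $\gtrsim1$. By the Cauchy–Binet formula, some coordinate plane qualifies.
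* **(G2)** For $\varepsilon\le\ell\le1$, the tube meets $O(\ell^{-m})$ cubes of a grid of side $\ell$. In particular its volume is $O(p)$, and $\overline L\lesssim1$.
* **(G3)** The graph of a map $\varphi:\mathbb T^m\to\mathbb R^c$ with small enough $C^s$ norm is a connected sheet, as is any translate of it.

All lower bounds use random *model scenes*

$$f(x,y)=w(x)\,\mathbf 1\{|y-\varphi(x)|\le2\varepsilon\},\qquad x\in\mathbb T^m,\ y\in\mathbb T^c. \tag{1}$$

It suffices to bound the error averaged over the random scene. We call $\{|y-\varphi(x)|\le2\varepsilon\}$ the *band*, and say that $(x,y)$ lies *over* $x$. Here $\overline L$ is a constant multiple of $\int w$, and the scene is unoccluded if $w\ge1/2$. Distances on $\mathbb T^m$ are taken in the maximum norm.

## 3 Nonadaptive Analysis

Fix a smooth function $\psi$ that equals 1 on $[-\frac12,\frac12]^m$ and has compact support in $(-1,1)^m$. A *box* $B=q+r[-1,1]^m$ has *core* $q+r[-\frac12,\frac12]^m$ and *bump* $\psi_B(x)=\psi((x-q)/r)$. The letters $\xi$ denote independent uniform points of the unit ball of $\mathbb R^c$. The constant $a>0$ is small enough for (G3) to apply.

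Suppose that $\varphi$ contains a term $\alpha\xi\psi_B$. Given its other terms, a fixed point over the core of $B$ satisfies

$$P(\text{the point is in the band})\le(2\varepsilon/\alpha)^c. \tag{2}$$

The first lemma is a form of Bakhvalov's classical argument (see [14]).

**Lemma 1** *In a model scene, let $D_1,\dots,D_K\subset\mathbb T^m$ be disjoint closed sets of volume $v$. On $D_i$ let $w$ equal $w_0$ or $w_0+\frac12$ according to a fair coin, the coins being independent of each other and of everything else. Call coin $i$* seen *if the seed or a query lies in the band over $D_i$. If at most $K/2$ coins are seen on average, the mean squared error is $\gtrsim Kv^2$.*

**Proof.** Condition on all randomness except the coins, and reveal each coin when it is seen. The answers depend on no other coins, so at the end the unseen coins are still independent and fair. Each adds a constant multiple of $v^2$ to the conditional variance of $\overline L$. □

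**Lemma 2** *Let $Z$ be a random set. A fixed sequence of points is queried in order, until it ends or a point of $Z$ is found. Let $\nu$ be the number of queries. Some points of the sequence are marked, and each marked point lies in $Z$ with probability at most $\eta$. Let $F$ be the event that the first point found in $Z$ is marked. Then*

$$P(F)\le2\sqrt\eta\,E\nu .$$

*If all points are marked, then $P(F)\le2\eta\,E\nu$.*

**Proof.** We may assume that the sequence is nonempty, so $\nu\ge1$. For $t>0$,

$$P(F)\le t\eta+P(\nu>t)\le(t\eta+1/t)E\nu .$$

Take $t=\eta^{-1/2}$. If all points are marked, instead let $t$ be the smaller of $\lceil1/\eta\rceil$ and the length of the sequence. Then $P(F)\le t\eta$, while $E\nu\ge\sum_{i=1}^t(1-(i-1)\eta)\ge t/2$. □

Now take $\varphi=a\xi\psi_B$ for one box of fixed size, with the seed not over $B$. Put $K$ coins with $w_0=\frac12$ on disjoint slices of the core, each of volume $\asymp1/K$, and let $w=1$ elsewhere. Any algorithm sees at most $N$ coins, so $K=2N$ gives

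$$e_{\rm occ}(N)\ge e_{\rm un}(N)\gtrsim1/N. \tag{3}$$

If the queries do not depend on earlier answers, then by (2) only $O(pN)$ coins are seen on average. Taking $K\asymp1+pN$ gives error $\gtrsim1/(1+pN)$. Uniform sampling has variance $O(1/(pN))$ by (G2). Thus for $N\ge1/p$, path tracing is optimal in order among nonadaptive methods.

## 4 Occluded Analysis

An adaptive algorithm can learn the sheet from the lit points it finds. Occlusion may make these points scarce and badly placed. The result is a change of exponent at $2sc=m$.

**Theorem 1** *Let $\beta=2$ if $2sc\ge m$, and $\beta=m/(m-sc)$ otherwise. If $2sc\ne m$, then for all $N\ge1$,*

$$e_{\rm occ}(N)\asymp\frac1N+\frac1{(1+pN)^\beta}.$$

*If $2sc=m$, the lower bound is unchanged, and the upper bound holds with its second term multiplied by $\log^3(2+pN)$.*

### Proof of the upper bound

The algorithm repeatedly shrinks its sampling region, in the spirit of path guiding [16]. It does not use the seed.

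Let $\ell_j=2^{-j}\ell_0$, where $\ell_0$ is a small fixed power of $1/2$, and consider levels $j$ with $\ell_j\ge h$. Take a grid cube of side $\ell_j$ that meets the tube. By (G1), Taylor's theorem and $\varepsilon\le\ell_j^s$, the coordinates can be split into $x\in\mathbb R^m$ and $y\in\mathbb R^c$ so that every lit point of the cube satisfies

$$|y-P^*(x)|\le\delta_j:=C\ell_j^s ,$$

where $P^*$ is a polynomial map of degree less than $k$. Fix such a *true splitting* for each cube. The algorithm does not know it. Let $D$ be the number of monomials of degree less than $k$ in $m$ variables.

The *level $j$ fit* of a finite sample is defined as follows. In each cube that contains a lit sample, try all $\binom dm$ splittings. Whenever some polynomial map $P$ of degree less than $k$ satisfies $|y-P(x)|\le\delta_j$ at all lit samples of the cube, take the one with least coefficient norm. Keep the points of the cube with

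$$|y-P(x)|\le(2D+1)\delta_j .$$

The fit is the union of the sets kept. By (G2) its volume is always $O(\ell_j^{sc})$.

The next proof combines Efron's leave-one-out argument [7] with a barycentric spanner [4].

**Lemma 3** *Draw $n$ independent uniform points from a set $R$. The lit part of $R$ outside their level $j$ fit has expected volume $O(|R|\,\ell_j^{-m}/n)$.*

**Proof.** Draw $n+1$ points. In each cube, use the true splitting and form the vector of monomials of $x$ for every lit sample. Among these vectors choose a basis of their span with maximal volume. It has at most $D$ elements. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$.

Remove a lit sample $(x,y)$ that is not in the basis of its cube. The basis samples remain, and the true splitting still admits a fitting polynomial $P$. At the basis samples $|P-P^*|\le2\delta_j$. Hence $|P(x)-P^*(x)|\le2D\delta_j$, so $(x,y)$ belongs to the fit of the other $n$ points.

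Thus only $O(\ell_j^{-m})$ of the $n+1$ points are lit and outside the fit of the others. By exchangeability, the last point has this property with probability $O(\ell_j^{-m}/n)$. □

Choose a last level $J$ and sample sizes $N_0,\dots,N_J$. Put $R_0=\mathbb T^d$. For $j<J$, draw $N_j$ uniform points from $R_j$, and let $R_{j+1}$ be the intersection of $R_j$ with their level $j+1$ fit. Put $R_{J+1}=\emptyset$. Null regions are discarded.

For each $j\le J$, use $N_j$ fresh uniform points of $R_j$ to estimate $L(R_j\setminus R_{j+1})$, and add the estimates. Given the regions, the sum is unbiased for $\overline L$ and has variance at most

$$\sum_{j\le J}\frac{|R_j|\;\big|\{f>0\}\cap R_j\setminus R_{j+1}\big|}{p^2N_j}.$$

We have $|R_j|\lesssim\ell_j^{sc}$. Lemma 3 for $j<J$ and (G2) for $j=J$ bound the mean squared error by a constant times

$$\sum_{j<J}\frac{\ell_j^{\,2sc-m}}{(pN_j)^2}+\frac{\ell_J^{\,sc}}{pN_J}. \tag{4}$$

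Let $H=pN\ge1$, $\gamma=|2sc-m|/4$ and $N_J=N$.

* If $2sc>m$, take $\ell_J\asymp h$ and $N_j=\lceil2^{-\gamma j}N\rceil$ for $j<J$. The sum is geometric, and (4) is $O(H^{-2}+1/N)$.
* If $2sc<m$, take $\ell_J\asymp\max\{h,H^{-1/(m-sc)}\}$ and $N_j=\lceil2^{-\gamma(J-j)}N\rceil$. The sum is $O(\ell_J^{2sc-m}/H^2)$. Since $\ell_J^{sc-m}\lesssim H$, all of (4) is $O(\ell_J^{sc}/H)=O(1/N+H^{-\beta})$.
* If $2sc=m$, take the same $\ell_J$ as in the second case, and $N_j=\lceil N/J\rceil$ for $j<J$. The sum is $O(J^3/H^2)$ with $J\lesssim\log(2H)$, and the last term is bounded as before.

Each choice uses $O(N)$ queries, so we replace $N$ by a constant fraction of itself. When $pN\lesssim1$, the estimate 0 suffices. □

The same samples estimate every $L(A)$ without bias and with the bound (4).

### Proof of the lower bound

Tile $\mathbb T^m$ by boxes of side $\ell$, where $1/\ell$ is even. On half of them let $\varphi=0$ and $w=1$, and put the seed there.

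On each of the other $K=\ell^{-m}/2$ boxes let $\varphi=a\ell^s\xi_B\psi_B$. Cut its core into $b$ equal closed slices, and choose one uniformly as an *island*. Let $w$ vanish inside the box except on the island, which carries a coin with $w_0=0$. By (2), a fixed point lies in the band over a given island with probability at most $\eta=Cp\ell^{-sc}/b$.

Fix a box, and condition on the other boxes and on the algorithm's randomness. Until it sees this box's coin, the algorithm behaves as it would with the island deleted. Its queries over the core therefore follow a fixed sequence, and Lemma 2 applies with all points marked. Summing over boxes, at most $2\eta N$ coins are seen on average. Lemma 1 gives

$$e_{\rm occ}(N)\gtrsim\ell^m/b^2\qquad\text{whenever}\qquad b\ge C(1+pN)\,\ell^{\,m-sc}.$$

Taking $\ell=1/2$ and $b\asymp1+pN$ gives $(1+pN)^{-2}$. If $2sc<m$, taking $b=1$ and $\ell\asymp(1+pN)^{-1/(m-sc)}$ gives $(1+pN)^{-\beta}$. Together with (3), this proves Theorem 1. □

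## 5 Unoccluded Analysis

Without occlusion an algorithm can follow the sheet from its seed. We show that it can advance a distance of order $h$ per query, and that in the worst case no strategy does better on average. The cost of rendering is then governed by the length of a tour through $n$ well-spread points of the sheet, which has order $n^{1-1/m}$ [8].

**Theorem 2** *For all $N\ge1$,*

$$e_{\rm un}(N)\asymp\frac1N+\frac1{(1+hN)^{m/(m-1)}} .$$

### Proof of the lower bound

Hiding a random path that must be followed is a familiar source of query lower bounds [1]. Here we must also defeat extrapolation and long jumps, and allow for what is learned from misses. We therefore make the sheet uncertain at every scale.

Fix $\sigma=(1+s)/2$. For each power $r$ of $1/2$ in $[h,1/4]$, let $\mathcal B_r$ consist of the boxes of side $2r$ centered at points of $r\mathbb Z^m$. Their cores cover $\mathbb T^m$, and each point lies in at most $3^m$ of the boxes. Put

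$$\varphi=a\varepsilon\sum_r(r/h)^\sigma\sum_{B\in\mathcal B_r}\xi_B\psi_B. \tag{5}$$

The terms of scale $r$ together have $C^s$ norm $O(a(h/r)^{s-\sigma})$. These norms sum to $O(a)$, so (G3) applies.

**Lemma 4** *Use the model scene with $\varphi$ as in (5) and with $w\ge1/2$ independent of $\varphi$. Let the seed be $(x_0,\varphi(x_0)+u_0)$, where $(w,x_0,u_0)$ is independent of $\varphi$. Let an adaptive procedure make a random number $\tau$ of queries. Suppose that its successive lit queries lie over $x_1,x_2,\dots$, and let $d_i$ be the distance from $x_i$ to $\{x_0,\dots,x_{i-1}\}$. Then*

$$E\sum_id_i\lesssim h\,E\tau .$$

**Proof.** For a box $B$, let $F_B$ be the event that $x_0\notin B$ and that there is a lit query over $B$, the first of which lies over its core.

If $d_i>4h$, choose the scale $r$ with $2r<d_i\le4r$, and a box $B\in\mathcal B_r$ whose core contains $x_i$. This box lies within $3r/2$ of $x_i$, so it contains no earlier $x_j$. Hence $F_B$ occurs, and different indices $i$ give different boxes. It follows that

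$$\sum_id_i\le4h\tau+\sum_r4r\sum_{B\in\mathcal B_r}\mathbf 1_{F_B}. \tag{6}$$

Fix $B\in\mathcal B_r$, and let $\tau_B$ count the queries over it. Condition on all randomness except $\xi_B$. We may assume $x_0\notin B$. The seed and the answers to queries not over $B$ do not depend on $\xi_B$. A query over $B$ that misses the band finds $f=0$ in a neighborhood. So, up to and including the first lit one, the queries over $B$ follow a fixed sequence.

Mark the points of this sequence that lie over the core. By (2), each is lit with probability $O((h/r)^{\sigma c})$. The first part of Lemma 2 gives

$$P(F_B)\lesssim(h/r)^{\sigma c/2}\,E\tau_B .$$

Since $\sum_{B\in\mathcal B_r}\tau_B\le3^m\tau$, the expectation of (6) is at most a constant times

$$h\,E\tau\Big(1+\sum_r(h/r)^{\sigma c/2-1}\Big).$$

The geometric sum is bounded because $\sigma c/2>1$. □

Now tile $\mathbb T^m$ by boxes of side $\ell$. Put a coin with $w_0=\frac12$ on each core, and let $w=1$ elsewhere. Take any fixed $x_0$ and $u_0=0$.

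Joining each $x_i$ to its nearest predecessor gives a tree of length $\sum d_i$. A walk around the tree has twice this length, and distinct cores are at least $\ell/2$ apart. So at most $1+4\sum d_i/\ell$ coins are seen.

By Lemma 4 the expected number is at most $1+ChN/\ell$. This is at most $\ell^{-m}/2$ for a suitable $\ell\asymp(1+hN)^{-1/(m-1)}$. Lemma 1 gives error $\gtrsim\ell^m$, and (3) completes the lower bound. □

### Proof of the upper bound

We use predictor–corrector continuation [2], with a finite search as the corrector. Steps 1 to 3 are deterministic.

*Step 1: a chart at a lit point $z$.* Query an $\varepsilon$-net of the ball of radius $\Gamma\varepsilon$ about $z$, where $\Gamma$ is a large constant. Let $T$ be the plane through $z$ parallel to the tangent plane at a nearest point of $M$.

For small $\varepsilon$, every lit query is within $C\varepsilon$ of $T$, and every point of $T$ within $\Gamma\varepsilon/2$ of $z$ is within $C\varepsilon$ of a lit query. Here $C$ does not depend on $\Gamma$. Hence any $m$-plane through $z$ that passes within $C\varepsilon$ of all the lit queries makes an angle $O(1/\Gamma)$ with $T$. Choose one, and take orthonormal coordinates $(x,y)$ centered at $z$, with $x$ along this plane.

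By (G1) there is a constant $\rho>0$ such that, in a neighborhood of the ball of radius $10d\rho$, the sheet is the graph of a 1-Lipschitz map $\varphi$ with $C^s$ norm $O(1)$. In this ball, a point is lit if $|y-\varphi(x)|\le\varepsilon$ and is not lit if $|y-\varphi(x)|>2\kappa\varepsilon$.

*Step 2: moving in a chart.* We work over $[-2\rho,2\rho]^m$. Say that $x$ is *located* if we know a lit point of the chart over it. This determines $\varphi(x)$ to within $2\kappa\varepsilon$. Conversely, if $\varphi(x)$ is known to within $C\varepsilon$, then searching an $\varepsilon$-net locates $x$ with $O(1)$ queries.

Suppose that the block $x_0+t\{0,\dots,k-1\}^m$ is located, with $t\le h$. Tensor-product interpolation on the block reproduces the Taylor polynomial of $\varphi$, and its weights are bounded for $|x-x_0|_\infty\le2kt$. At any such $x$ it predicts $\varphi(x)$ to within $O(\varepsilon+t^s)=O(\varepsilon)$. So $x$ can be located with $O(1)$ queries. Errors do not accumulate, since every located value is again accurate to $2\kappa\varepsilon$.

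With $O(1)$ queries we can therefore move the block a distance of at most $t$, or double its spacing. A block at the origin with spacing at most $\varepsilon$ can be located directly from $z$. After $O(\log(1/\varepsilon))$ doublings we have spacing $h$. From then on, moving a distance $\lambda$ costs $O(1+\lambda/h)$ queries.

*Step 3: covering the sheet.* Make the seed the first *center*. At each center build a chart and locate a fixed finite grid in $[-\rho,\rho]^m$. Take the grid so fine that every point of $M$ within $\rho$ of the center is within $\rho/8$ of one of the lit points found. Examine these lit points in turn, and make one a new center if it is farther than $\rho/8$ from all current centers.

The centers are separated, so this ends after $O(1)$ charts and $O(1/h)$ queries. At the end, every point of $M$ at distance less than $\rho$ from the set of centers is within $\rho/4$ of that set. These points form a nonempty open and closed subset of $M$, and hence all of $M$. The balls of radius $\rho/2$ about the centers therefore cover the tube. Assign each point of their union to the first ball that contains it.

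*Step 4: estimation.* Let $n$ be an $m$th power. In each chart cut $[-\rho,\rho]^m$ into $n$ equal cubes, and choose an independent uniform point in each. Visit the cubes in an order in which consecutive cubes are adjacent. The route has length $O(n^{1-1/m})$, so the total cost is

$$O\big(n+n^{1-1/m}/h\big). \tag{7}$$

At each chosen $x$ we obtain a lit point $(x,\hat y)$. Draw $y$ uniformly within $4\kappa\varepsilon$ of $\hat y$. This ball contains all lit points of the chart over $x$. If $(x,y)$ lies in $A$ and is assigned to this chart, score $f(x,y)/p$ times the volumes of the cube and of the ball.

The total score is unbiased for $L(A)$. Given all the chosen $x$, the scores are independent, and the mean of each depends only on its own $x$. The scores are therefore uncorrelated. Each lies in $[0,C/n]$, so

$$V(\hat L(A))\lesssim L(A)/n. \tag{8}$$

When $hN$ exceeds a large constant, (7) allows $n\asymp\min\{N,(hN)^{m/(m-1)}\}$. Otherwise the estimate 0 suffices. This proves Theorem 2. □

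## 6 Metropolis Analysis

Theorems 1 and 2 include adaptive, nonreversible and population versions of black-box MLT. The classical version is more restricted, because it remembers only its current path and obeys detailed balance.

**Definition 4** *A* black-box mutation *is a randomized procedure that knows only $\varepsilon$, the fixed parameters and the current lit path. It makes queries and returns either that path or a lit point it has queried. It is* valid *on a class of scenes if its mean number of queries is bounded on the class, and if in each scene with $\overline L>0$ it satisfies detailed balance for $\pi=f/\int f$.*

This includes acceptance tests, delayed rejection and multiple tries. As in [3], we start the chain in equilibrium. Let $V_n(A)$ be the variance of the fraction of its first $n$ states that lie in $A$. Let $\bar\tau$ be the mean number of queries per step in the given scene, and put $N=n\bar\tau$. Let $A_0$ be the set of paths whose first coordinate lies in $[0,\frac14]$. If that coordinate is a screen position, $A_0$ is a quarter of the image.

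**Theorem 3** *In each case below there is a scene of the stated class, with $\overline L\asymp1$, in which the bound holds for all $n$.*

*(a) If the mutation is valid on unoccluded scenes and queries at most $t_0$ values of $f$ per step, then $V_n(A_0)\gtrsim\min\{1,\,1/(2^{t_0}\varepsilon^2n)\}$.*

*(b) If the mutation is valid on unoccluded scenes, then $V_n(A_0)\gtrsim\min\{1,\,1/(hN)\}$.*

*(c) If the mutation is valid on all scenes, then $V_n(A_0)\gtrsim\min\{1,\,1/(pN)\}$.*

*Conversely, uniform independent proposals give $V_n(A)\le2\pi(A)/(p\overline Ln)$ in every scene with $\overline L>0$. On unoccluded scenes there is a valid mutation with $V_n(A)\lesssim\pi(A)/(hN)$.*

Here the value of $f$ at the current path is stored with that path and costs no query.

### Proof of the lower bounds

We first record a standard spectral estimate in the form we need.

**Lemma 5** *Let $X_i$ be a stationary reversible chain with $\pi(A_0)=1/4$. Let $|u|\le1$ and $\mathrm{Cov}_\pi(\mathbf 1_{A_0},u)\ge1/8$. Put $\mathcal E=\frac12E(u(X_1)-u(X_0))^2$. Then $V_n(A_0)\gtrsim\min\{1,1/(n\mathcal E)\}$.*

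**Proof.** Let $\mu$ be the spectral measure of $\mathbf 1_{A_0}-\frac14$ for the transition operator. Then

$$nV_n(A_0)=\int G_n\,d\mu,\qquad G_n(\lambda)=1+2\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\lambda^i\ge0 .$$

Put $t=256\mathcal E$. The spectral component of $u$ on $\{\lambda<1-t\}$ has norm at most $1/16$. The covariance assumption and the Cauchy–Schwarz inequality then give $\mu\{\lambda\ge1-t\}\ge1/256$. If $t\le1/2$, then $G_n\gtrsim\min\{n,1/t\}$ on this set, which proves the claim.

If $t>1/2$, use $G_n(\lambda)\ge1+2(1-1/n)\lambda$. For negative $\lambda$ this holds because the omitted terms alternate and decrease, starting with a positive one. The measure $\mu$ has mass $3/16$, and $\int\lambda\,d\mu=P(X_0,X_1\in A_0)-\frac1{16}\ge-\frac1{16}$. Hence $nV_n(A_0)\ge1/16$, which suffices. □

In (a) and (b) we use model scenes with $w=1$, and let $u$ be the sine of $2\pi$ times the first coordinate. The covariance in Lemma 5 is then $1/(2\pi)$. The current path is $(x,y)=(x,\varphi(x)+u_0)$, with $x$ and the offset $u_0$ uniform and independent of $\varphi$. If the next path lies over $x'$, then $\mathcal E\lesssim E\,\mathrm{dist}(x,x')^2$.

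*(a)* Let $\zeta$ be uniform on $\mathbb T^c$. Writing $x^{(i)}$ for the coordinates of $x$, take

$$\varphi(x)=\zeta+a\sum_{i=1}^m\big(\xi_i\cos2\pi x^{(i)}+\xi_i'\sin2\pi x^{(i)}\big).$$

Because of $\zeta$, the current path is independent of $u_0$ and the $\xi_i,\xi_i'$ jointly. Condition on it and on the mutation's randomness. All answers are 0 or 1, so fewer than $2^{t_0}$ points can be queried.

Consider one of them, $(x',y')$, and put $r=\mathrm{dist}(x,x')$. It is lit exactly when

$$|y'-y+u_0-(\varphi(x')-\varphi(x))|\le2\varepsilon .$$

Some $\xi_i$ or $\xi_i'$ has a coefficient of size $\gtrsim r$ in $\varphi(x')-\varphi(x)$. The probability is therefore at most $\min\{1,C(\varepsilon/r)^c\}\lesssim(\varepsilon/r)^2$. So each possible query adds $O(\varepsilon^2)$ to the mean squared displacement, whatever its distance. Some scene thus has $\mathcal E\lesssim2^{t_0}\varepsilon^2$, and Lemma 5 applies.

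*(b)* Take $\varphi$ as in (5), and apply Lemma 4 to one mutation. We have $\mathrm{dist}(x,x')^2\le\mathrm{dist}(x,x')\le\sum d_i$. The average of $\mathcal E-Ch\bar\tau$ over scenes is therefore at most zero. Some scene has $\mathcal E\le Ch\bar\tau$, and Lemma 5 applies.

*(c)* Take four boxes of side $1/4$, one in each quarter of the range of the first coordinate. Let $\varphi=a\sum_B\xi_B\psi_B$, with $w=1$ on the cores and $w=0$ elsewhere. The current path reveals nothing about the three boxes over which it does not lie. As in Section 4, (2) and Lemma 2 bound the average probability of reaching another core by $Cp$ times the average number of queries. With $u=\mathbf 1_{A_0}$, some scene has $\mathcal E\le Cp\bar\tau$, and Lemma 5 applies. □

### Proof of the upper bounds

If every transition distribution dominates $\alpha\pi$, then correlations at lag $i$ are at most $(1-\alpha)^i$ in absolute value. Hence $V_n(A)\le2\pi(A)/(\alpha n)$. A uniform proposal $z'$ is accepted with probability $\min\{1,f(z')/f(z)\}\ge f(z')$, which gives $\alpha=p\overline L$.

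In an unoccluded scene, run Steps 1 to 3 of Section 5 from the current path $z$. Choose a chart and a point $x\in[-\rho,\rho]^m$ uniformly. Locate $x$ along the straight segment from the center, and draw $y$ as in Step 4.

The resulting proposal density $q(z,\cdot)$ is $\gtrsim1/p$ at every lit point. Since locating is deterministic, this density can be evaluated at any point with $O(1/h)$ queries, by locating its $x$ coordinate in each chart. Reject a proposal $z'$ that is not lit. Otherwise repeat the construction from $z'$ to evaluate $q(z',z)$, and apply the Metropolis–Hastings test.

Accepted moves have density

$$\min\Big\{q(z,z'),\ q(z',z)\frac{f(z')}{f(z)}\Big\}\gtrsim\frac{f(z')}p=\overline L\,\pi(z').$$

Unoccluded scenes have $\overline L\gtrsim1$. Thus $\alpha\gtrsim1$ and $\bar\tau\lesssim1/h$, which proves Theorem 3. □

## 7 Discussion

### Comparison with Monte Carlo path tracing

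For an area light, a proposal of length $r$ made without knowledge of the sheet succeeds with probability of order $(\varepsilon/r)^2$. Its expected squared progress is then of order $\varepsilon^2$ at every step length above $\varepsilon$. Theorem 3(a) shows that no scene-independent proposal escapes this, even for real-analytic sheets.

Mutations that probe the scene reduce the penalty from $\varepsilon^{-2}$ to $\varepsilon^{-1/s}$, but occlusion restores it. In our model, the bounded correlation on which the argument of [3] depends cannot be secured at bounded cost by black-box mutations.

### Error estimation

Inequality (8) has the form of the uncorrelated bound in [3], with $n$ in place of the number of samples. The table in Section 1 can therefore be read as the price of $n$ effective samples.

In the worst case MLT pays a factor depending on the light size for every one of them. For the optimal algorithms the price per effective sample falls as the run continues. It becomes independent of the light size once $N\gtrsim\varepsilon^{-m/s}$ in unoccluded scenes. With occlusion and $2sc\ne m$, this happens once $N\gtrsim\max\{\varepsilon^{-m/s},\varepsilon^{-2c}\}$.

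### Start-up issues

None of the lower bounds comes from the difficulty of finding a first path. Theorems 1 and 2 grant a seed, and Theorem 3 grants an exact equilibrium start. If no seed is available and $\overline L\gtrsim1$, uniform sampling finds one with $O(1/p)$ expected queries.

### A glass plate

For $m=c=2$, the model scenes are an uneven version of the glass plate considered in [3], in the paraxial approximation and ignoring edges. Put the floor, a thin plate and the light at heights 0, 1 and 2. A ray that leaves the floor point $z$ with slope $v$ meets the plate at $x=z+v$. If the plate changes its slope by $-\varphi(x)$, the ray arrives at $y-\varphi(x)$, where $y=z+2v$. A light of radius $2\varepsilon$ and a transmittance $w$ then give (1).

For a plate of varying thickness, $\varphi$ must be a gradient. The proofs of Theorems 1 and 2 allow this. One replaces $\xi\psi_B(x)$ by the gradient of $\xi\cdot(x-q)\,\psi_B(x)$, which has the same value on the core and obeys the same support and smoothness bounds.

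### Limits of the analysis

The results are worst-case statements about the number of queries. The constants grow quickly with the dimension, and we have not tested the algorithms in a renderer. The exact logarithmic factor at $2sc=m$ remains open. For $c=2$ this threshold is $s=m/4$, which also appears in the estimation of quadratic functionals [6].

The lower bounds do not apply to a renderer that traces from the light or measures how far a ray missed. They show how much such geometric information can be worth.
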